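# Temporal Memory of Spatio-Temporal Vector Auto-Regressions on Randomly Selected Sites

Claude

*Autonomous unpublished manuscript*

*Abstract:* Penalty weights for spatio-temporal Vector Auto-Regressive (VAR) models express a belief about how the transition matrices decay with distance and lag. This paper derives the decay from a model. A Gaussian nearest-neighbour diffusion with spectral radius $\rho$ runs on a discrete torus of dimension $D\le3$ and is recorded without error at independently selected sites. The recorded series is a VAR($\infty$). We show that truncating it at order $p$ raises the expected forecast error per site by $\exp\{-(c_*+o(1))p^{D/(D+2)}\}$, provided the side of the torus is much larger than $p^{1/(D+2)}$ and $1-\rho=o(p^{-2/(D+2)})$. The constant $c_*$ is explicit and is determined by the fundamental tone of a clamped plate. In the plane, an excess error $\delta$ therefore requires an order proportional to $\log^2(1/\delta)$ in this regime, whereas $\log(1/\delta)$ suffices for regularly spaced sites. Uniformly in $\rho\in[1/2,1)$ and in the size of the torus, we also bound the mean square of a coefficient at distance $d$ and lag $l$ by $C\exp\{-c(d+l^{D/(D+2)})\}$. Weighted $l_1$ least squares, with weights of this shape and suitable tuning, has in-sample prediction error of order $1/N$ per site from $N$ observations, up to a power of $\log\{N/(1-\rho)\}$.

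## 1. Introduction

A VAR model for data collected at many sites has far more parameters than can be estimated freely, and $l_1$ regularization is a standard remedy (Basu and Michailidis, 2015). Wang, Safikhani, Zhu and Matteson (2020) let the penalty on the coefficient $\Phi_{l,ss'}$ grow with the lag $l$ and with the distance $d_{ss'}$ between the two sites. They also allow the coefficients to be only weakly sparse, for two reasons: the data may follow a VARMA process, and the sites may form an irregular lattice. Their simulations draw sites at random from a lattice and then prescribe the decay of the coefficients.

These two reasons are connected. If a local process is recorded at only some lattice points, the unrecorded points turn it into a VARMA process, and the decay of its VAR coefficients is no longer ours to prescribe. This paper asks what decay the random selection of sites produces.

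We answer the question for a lattice diffusion in dimension $D\le3$. Near the unit root, the decay in the lag is a stretched exponential with exponent $D/(D+2)$, and we find its exact constant (Theorem 1). The memory is stored in rare large regions that contain no recorded site. Along the edge of such a region, the data carry information on both the level of the field and the flux through the edge. The relevant eigenvalue problem is therefore of fourth order, and the constant is that of a clamped plate. We combine this analysis with an exponential bound in distance (Theorem 2), which yields weak sparsity and a prediction bound for weighted $l_1$ estimation (Theorem 3).

For a fixed stable system, geometric forgetting by the Kalman filter is classical; see Kozdoba et al. (2019) and Reza and Faraji (2026) for its use in choosing a finite window. For large networks, the closest results concern the dual control problem. Shin et al. (2023) prove exponential spatial decay of the optimal gain, with constants that depend on margins of stabilizability and detectability. Zhou and Matias (2026) obtain exponential decay of optimal responses in space and time. Theorem 1 shows that, with randomly selected sites, no exponential bound in the lag holds uniformly up to the unit root. Kong (2026) studies spatial context and memory in a partially observed Gaussian chain, and Han, Xiu and Zikatanov (2026) study delay models for the heat equation. We know of no earlier determination of the memory caused by random selection of sites.

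The exponent $D/(D+2)$, and the balance between the probability of an empty region and its lowest eigenvalue, come from the theory of random walks among traps (Donsker and Varadhan, 1975, 1979). Related spectral tails for higher-order operators in one dimension are in Gebert and Rojas-Molina (2022). Our spatial estimate adapts the use of pinned clusters and a random metric by Bolthausen, Cipriani and Kurt (2017), together with the conjugation of Combes and Thomas (1973). The main new steps are a two-sided reduction of the forecasting problem to a pinned fourth-order operator and the sharp spectral tail of that operator.

**Outline of the Paper:** Section 2 gives the model and the decay rates. Section 3 treats weighted $l_1$ estimation, and Section 4 concludes. All proofs are in the supplementary material.

**Notation:** We write $\|\cdot\|$ for the Euclidean, $L^2$ and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the order of symmetric matrices. The cardinality or volume of a set $F$ is $|F|$, and $A_{SU}$ is the submatrix of $A$ with rows in $S$ and columns in $U$. Throughout, $\theta=D/(D+2)$. Unless stated otherwise, positive constants $c,C$ depend only on the parameters $D,\kappa,q$ defined below and may change from line to line.

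## 2. Spatio-Temporal Vector Autoregression on Randomly Selected Sites

### 2.1 Model Assumption

Let $V=(\mathbb Z/n\mathbb Z)^D$, with graph distance $d_{ss'}$ and Laplacian $(L\phi)(x)=\sum_{y\sim x}\{\phi(x)-\phi(y)\}$. The underlying field is the stationary solution of

$$Z_t=AZ_{t-1}+\zeta_t,\qquad A=\rho(I-\kappa L),\qquad \zeta_t\overset{\text{i.i.d.}}{\sim}N(0,I).\tag{2.1}$$

**Assumption 1.** $D\in\{1,2,3\}$, $n\ge3$, $0<\kappa<1/(4D)$ and $1/2\le\rho<1$.

Thus $A$ is symmetric and positive definite, with spectral radius $\rho$.

**Assumption 2.** Each point of $V$ belongs to the set $S$ of recorded sites with probability $q\in(0,1)$, independently of the other points and of the field.

Put $U=V\setminus S$, $m=|S|$ and $X_t=(Z_t)_S$. Given $S$, consider the representation

$$X_t=\sum_{l\ge1}\Phi_lX_{t-l}+\varepsilon_t,\qquad\varepsilon_t\sim N(0,\Sigma),\tag{2.2}$$

in which $\varepsilon_t$ is independent of the past of $X$. We set $\Phi_{l,ss'}=0$ unless $s,s'\in S$. Let $\Sigma_p$ be the conditional covariance of $X_t$ given $X_{t-1},\dots,X_{t-p}$, and define

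$$\mathcal E_p=n^{-D}\,\mathbb E\operatorname{tr}(\Sigma_p-\Sigma),$$

with trace zero if $S$ is empty. This is the excess forecast error per lattice site of the best VAR($p$), averaged over $S$.

Our results rest on the eigenvalue problem

$$[(I-A)^2]_{UU}\,\phi_j=\mu_jA_{UU}\phi_j,\qquad\phi_i'A_{UU}\phi_j=1\{i=j\}.\tag{2.3}$$

It describes a discrete plate pinned at the recorded sites. Define $r_j\in(0,1)$ and $b_j\in\mathbb R^S$ by

$$r_j+r_j^{-1}=2+\mu_j,\qquad b_j=[(I-A)^2-\mu_jA]_{SU}\,\phi_j.$$

**Proposition 1.** *Under Assumption 1, for every nonempty $S$, representation (2.2) holds with $I\preceq\Sigma\preceq2I$. For every $p\ge1$ and every eigenbasis in (2.3),*

$$\frac1{16}\sum_j\|b_j\|^4r_j^{2p+4}\le\frac14\sum_{l>p}\|\Phi_l\|_F^2\le\operatorname{tr}(\Sigma_p-\Sigma)\le C\sum_j\frac{r_j^{2p-2}}{1-r_j}.\tag{2.4}$$

### 2.2 Decay Rate in the Temporal Lag

Define

$$\gamma_D=\inf_{0\ne u\in C_c^\infty(\mathbb R^D)}|\operatorname{supp}u|^{2/D}\frac{\|\Delta u\|}{\|u\|}.$$

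Among smooth bounded domains of given volume, the ball minimizes the first eigenvalue of $\Delta^2$ with clamped boundary conditions. This is elementary for $D=1$, and is due to Nadirashvili (1995) for $D=2$ and to Ashbaugh and Benguria (1995) for $D=3$. Hence $\gamma_D^2$ is that eigenvalue for the ball of unit volume, and $\gamma_1\approx22.37$, $\gamma_2\approx32.09$, $\gamma_3\approx40.06$. With $\nu=-\log(1-q)$, set

$$c_*=\min_{v>0}\{\nu v+2\kappa\gamma_Dv^{-2/D}\}=\frac{D+2}2\,\nu^{1-\theta}\Big(\frac{4\kappa\gamma_D}D\Big)^\theta.\tag{2.5}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold with $D,\kappa,q$ fixed. Let $p\to\infty$, with $n$ and $\rho$ depending on $p$, and suppose $n/p^{1/(D+2)}\to\infty$.*

*(i) For every such sequence, $\mathcal E_p\le\exp\{-(c_*-o(1))p^\theta\}$.*

*(ii) If also $(1-\rho)p^{2/(D+2)}\to0$, then each of $\mathcal E_p$ and $n^{-D}\mathbb E\sum_{l>p}\|\Phi_l\|_F^2$ equals*

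$$\exp\{-(c_*+o(1))p^\theta\}.$$

*(iii) If, in addition to the condition in (ii), $p^{-\theta}\log n\to\infty$, then*

$$-p^{-\theta}\log\{\operatorname{tr}(\Sigma_p-\Sigma)/m\}\to c_*\quad\text{in probability}.$$

**Remarks.** (a) In the plane, (ii) reads $\mathcal E_p=\exp\{-(c_*+o(1))\sqrt p\}$ with $c_*\approx16.0\sqrt{\kappa\nu}$. Part (iii) shows that, on a sufficiently large lattice, the same law holds for a typical set of sites.

(b) The effect is caused by the irregularity of the sites. Suppose $V$ is partitioned into cubes of fixed side $k$, each containing a recorded site. Poincaré's inequality gives $\|\phi\|\le C_k\|L\phi\|$ for $\phi$ vanishing on $S$. Then $r_j\le1-c_k$, and (2.4) gives $n^{-D}\operatorname{tr}(\Sigma_p-\Sigma)\le C_ke^{-c_kp}$ uniformly in $\rho$.

(c) Eliminating the unrecorded coordinates from (2.1) by substitution produces the coefficients $A_{SU}A_{UU}^{l-2}A_{US}$. These describe a random walk killed on $S$, and suggest the Dirichlet Laplacian constant, about $18.17$ for $D=2$, in place of $\gamma_D$. But substitution leaves serially correlated errors, so these are not the coefficients in (2.2). In the plane, the true constant $c_*$ is about $1.33$ times the one so obtained.

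(d) Some condition on $\rho$ is necessary in (ii). Since $I+A^2\succeq(\rho+\rho^{-1})A$, we have $r_j\le\rho$, so the decay is eventually geometric for fixed $\rho$.

**Corollary 1.** *Under Assumptions 1 and 2, let $p(\delta)$ be the smallest order with $\mathcal E_p\le\delta$. Suppose $\delta\to0$, $n/\log^{1/D}(1/\delta)\to\infty$ and $(1-\rho)\log^{2/D}(1/\delta)\to0$. Then*

$$p(\delta)=(1+o(1))\{c_*^{-1}\log(1/\delta)\}^{1+2/D}.$$

### 2.3 Decay Rate in Distance and Weak Sparsity

Write $g_{l,ss'}=d_{ss'}+l^\theta$.

**Theorem 2.** *Under Assumptions 1 and 2, there are $c_0,C>0$, not depending on $n$ or $\rho$, such that for all $l,s,s'$,*

$$\mathbb E\,\Phi_{l,ss'}^2\le C\exp(-c_0g_{l,ss'}).$$

**Remarks.** (a) The power $\theta$ cannot be increased. Otherwise, summation over $s'$ and $l>p$ would contradict Theorem 1(ii).

(b) Distance and lag enter additively. The two main weight functions of Wang et al. (2020) use the product $l\,d_{ss'}$ instead.

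The next result bounds, for one row, the two quantities that appear in the weak sparsity constraint of Wang et al. (2020).

**Corollary 2.** *Under Assumptions 1 and 2, for every $s$ and $0<\eta\le1/2$,*

$$\mathbb E\,\#\{(l,s'):|\Phi_{l,ss'}|>\eta\}\le C\log^{D+1/\theta}(1/\eta),$$

$$\mathbb E\sum_{l,s'}|\Phi_{l,ss'}|\,1\{|\Phi_{l,ss'}|\le\eta\}\le C\eta\log^{D+1/\theta}(1/\eta).$$

## 3. Weighted $l_1$ Regularized Estimation

Suppose $X_{1-p},\dots,X_N$ are observed, and fix a site $s\in S$. Let $\mathbf y=(X_{s,t})_{t=1}^N$, let $\mathbf X$ be the $N\times mp$ matrix of lagged observations, and let $\bar{\mathbf y}=\mathbf y-(\varepsilon_{s,t})_{t=1}^N$ be the vector of optimal forecasts. We use the estimator of Wang et al. (2020) with weights taken from Theorem 2:

$$\hat\beta\in\arg\min_\beta\Big\{\frac1N\|\mathbf y-\mathbf X\beta\|^2+\lambda_N\Omega(\beta)\Big\},\qquad\Omega(\beta)=\sum_{l\le p,\ s'\in S}e^{c_1g_{l,ss'}}|\beta_{l,s'}|.$$

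**Theorem 3.** *Let Assumptions 1 and 2 hold, and fix $0<c_1<c_0/2$. There are constants $C_0,C$, depending only on $D,\kappa,q,c_1$, with the following property. Let $N\ge2$, $\ell\ge\log\{N/(1-\rho)\}$ and $\Lambda=\ell^{D+2+2/D}$. Choose $p\ge C_0\ell^{1+2/D}$ and $\lambda_N=\Lambda/N$. Then, for every $\delta\in(0,1)$, conditionally on $s\in S$,*

$$\frac1N\|\mathbf X\hat\beta-\bar{\mathbf y}\|^2\le\frac{C\Lambda}{\delta N}$$

*with probability at least $1-\delta-C/\Lambda$.*

**Remarks.** (a) The bound includes the truncation error and does not involve the number of sites. In the plane it is of order $N^{-1}\log^5\{N/(1-\rho)\}$.

(b) The theorems of Wang et al. (2020) assume a finite true order. Their Proposition 1 shows that, even for the fully recorded model (2.1), their constants grow as powers of $(1-\rho)^{-1}$. Here the dependence is logarithmic, and no restricted eigenvalue condition is used.

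## 4. Conclusion and Discussion

For a lattice diffusion, recording a random subset of sites produces a weakly sparse VAR whose decay can be derived. Near the unit root, the cost of truncating the lags is a stretched exponential with the clamped plate constant. This determines the necessary VAR order and suggests penalty weights that are exponential in $d_{ss'}+l^{D/(D+2)}$.

The results have limits. Theorem 1 is asymptotic, and we have not studied numerically how large $p$ must be for it to be accurate. We have not determined the best rate in distance. Theorem 3 concerns in-sample prediction with deterministic tuning, and does not cover cross-validation. Drift and measurement error are outside the model, and it would be useful to know how they change $c_*$.

## Supplementary Material: Detailed Proofs

Vectors on $U$ are extended by zero to $V$. With $a=(1-4D\kappa)/2$, Assumption 1 gives

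$$aI\preceq A\preceq\rho I,\qquad I-A\succeq\kappa L,\qquad(I-A)^2\succeq\kappa^2L^2.$$

### S.1 Proof of Proposition 1

The case $U=\emptyset$ is trivial. Otherwise put $B=I+A^2$, $M=A_{UU}$ and $W=M^{-1/2}B_{UU}M^{-1/2}$. The eigenvalues of $W$ are $2+\mu_j$. Let $R$ have the same eigenvectors and eigenvalues $r_j$, so that $R+R^{-1}=W$. Define

$$G=M^{1/2}RM^{-1/2},\qquad P=(I-M^{1/2}RM^{1/2})^{-1}.$$

*Step 1: the representation.* On square-summable sequences $y=(y_1,y_2,\dots)$ of functions on $V$, define $(\mathcal Dy)_l=y_l-Ay_{l+1}$ and $\mathcal K=\mathcal D^*\mathcal D$. The operator $\mathcal K$ is block tridiagonal, with diagonal $I,B,B,\dots$ and off-diagonal blocks $-A$. By (2.1), $\mathbf Z=(Z_{-1},Z_{-2},\dots)$ has covariance operator $\mathcal K^{-1}$.

For $e\in\mathbb R^U$, set $y_l=(G')^{l-1}Pe$. The identities $B_{UU}G'=M(I+G'^2)$ and $(I-MG')P=I$ give

$$(\mathcal Ky)_U=(e,0,0,\dots).\tag{S.1}$$

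Since $y$ vanishes on $S$, the variable $\langle\mathcal Ky,\mathbf Z\rangle$ is uncorrelated with $X_{-1},X_{-2},\dots$, and its variance is $e'Pe$. Writing $\hat Z_t=\mathbb E(Z_{U,t}\mid X_t,X_{t-1},\dots)$, we conclude that

$$e'\hat Z_{-1}=-\sum_{l\ge1}(\mathcal Ky)_{l,S}'X_{-l},\qquad\operatorname{Cov}(Z_{U,t}-\hat Z_t)=P.\tag{S.2}$$

Put $Y_t=P^{-1}\hat Z_t$ and $J=A_{US}-GB_{US}+G^2A_{US}$. Expanding (S.2) gives

$$Y_t=GA_{US}X_t+\sum_{k\ge1}G^{k-1}JX_{t-k}.\tag{S.3}$$

The optimal forecast of $X_0$ is $A_{SS}X_{-1}+A_{SU}PY_{-1}$. Thus (2.2) holds, with geometrically summable coefficients and $\Sigma=I+A_{SU}PA_{US}$.

*Step 2: three norm bounds.* The vector $Z_{U,t}$ differs from a function of the past of $X$ by $\sum_{k\ge0}M^k\zeta_{U,t-k}$. Hence $P\preceq(I-M^2)^{-1}$. Also $A_{US}A_{SU}\preceq I-M^2$, because $A^2\preceq I$. Therefore

$$\|A_{SU}P^{1/2}\|\le1,\tag{S.4}$$

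which proves $I\preceq\Sigma\preceq2I$.

Next, $P^{-1}=(I-M)+M^{1/2}(I-R)M^{1/2}$, so $P\preceq M^{-1/2}(I-R)^{-1}M^{-1/2}$. Consequently

$$\|P^{1/2}G^k\|_F^2\le a^{-1}\sum_j\frac{r_j^{2k}}{1-r_j}.\tag{S.5}$$

Finally, let $P_1=\operatorname{Cov}(Z_{U,t}\mid X_t)=[(I-A^2)_{UU}]^{-1}$. Since $I-A^2\succeq I-A\succeq(I-A)^2$ and $W-2I=(I-R)^2R^{-1}$, we have both

$$P_1^{-1}\succeq(I-M)^2\qquad\text{and}\qquad P_1^{-1}\succeq M^{1/2}(I-R)^2M^{1/2}.$$

Applying these to the two terms of $P^{-1}$ gives

$$\|P^{-1}P_1^{1/2}\|\le2.\tag{S.6}$$

*Step 3: the last inequality in (2.4).* By (S.3), $Y_t-GY_{t-1}$ is linear in $X_t,X_{t-1}$. Hence $Y_{-1}-G^{p-1}Y_{-p}$ depends only on $X_{-1},\dots,X_{-p}$. Replacing $Y_{-p}$ by $\mathbb E(Y_{-p}\mid X_{-p})$ in the optimal forecast gives a forecast that uses $p$ lags. The replacement error has covariance $P^{-1}(P_1-P)P^{-1}$. Thus

$$\operatorname{tr}(\Sigma_p-\Sigma)\le\|A_{SU}PG^{p-1}P^{-1}P_1^{1/2}\|_F^2,$$

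and (S.4)–(S.6) give the claim with $C=4/a$.

*Step 4: the other two inequalities.* Put $\Pi(\omega)=B-2A\cos\omega\preceq4I$. The spectral density of $X$, normalized so that standard white noise has density $I$, is $f=(\Pi^{-1})_{SS}\succeq I/4$. By Parseval's identity, a forecast with coefficients $\Psi_l$ has excess error at least $\frac14\sum_l\|\Phi_l-\Psi_l\|_F^2$. This gives the middle inequality.

Let $\Xi_l$ be the $l$th Fourier coefficient of $f^{-1}=\Phi(z)^*\Sigma^{-1}\Phi(z)$, where $z=e^{i\omega}$ and $\Phi(z)=I-\sum_l\Phi_lz^l$. Then $\Xi_{p+1}$ is also the coefficient of $z^{p+1}$ in $-\Phi(z)^*\Sigma^{-1}\sum_{l>p}\Phi_lz^l$. Since $f^{-1}\preceq4I$ and $\Sigma\succeq I$, we have $\|\Phi(z)^*\Sigma^{-1}\|\le2$. Hence

$$\|\Xi_{p+1}\|_F^2\le4\sum_{l>p}\|\Phi_l\|_F^2.\tag{S.7}$$

On the other hand, $f^{-1}=\Pi_{SS}-\Pi_{SU}\Pi_{UU}^{-1}\Pi_{US}$. With $\pi_j(\omega)=2+\mu_j-2\cos\omega$,

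$$\Pi_{UU}^{-1}=\sum_j\phi_j\phi_j'/\pi_j,\qquad\Pi_{SU}\phi_j=b_j+\pi_jA_{SU}\phi_j.$$

So $f^{-1}+\sum_jb_jb_j'/\pi_j$ is a trigonometric polynomial of degree at most one. For $l\ge2$, it follows that

$$\Xi_l=-\sum_j\frac{r_j^l}{r_j^{-1}-r_j}\,b_jb_j'.$$

The summands are positive semidefinite, so they cannot cancel, and $\|\Xi_l\|_F^2\ge\sum_j\|b_j\|^4r_j^{2l+2}$. Together with (S.7), this proves the first inequality. ∎

### S.2 Three Lemmas on the Pinned Plate

**Lemma 1.** *Every compactly supported $u\in H^2(\mathbb R^D)$ satisfies $|\{u\ne0\}|^{2/D}\|\Delta u\|\ge\gamma_D\|u\|$.*

*Proof.* Both $\nabla u$ and $\nabla^2u$ vanish almost everywhere on $\{u=0\}$. Call a dyadic cube of side $h$ empty if $u=0$ on at least half of its volume. Let $F_h$ be the union of the concentric triples of the empty cubes. Choose a smooth $\chi_h$ that is zero on the empty cubes and one outside $F_h$, with $|\nabla^k\chi_h|\le Ch^{-k}$ for $k\le2$.

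On each tripled cube, $u$ and $\nabla u$ vanish on a fixed fraction of the volume. Poincaré's inequality therefore gives $h^{-2}\|u\|+h^{-1}\|\nabla u\|\le C\|\nabla^2u\|$ there. The triples have bounded overlap, so

$$\|u-\chi_hu\|_{H^2}\le C\|\nabla^2u\|_{L^2(F_h)}.$$

Every density point of $\{u\ne0\}$ lies outside $F_h$ for small $h$, so the right side tends to zero. The support of $\chi_hu$ lies in the union of the other cubes, whose volume tends to $|\{u\ne0\}|$ by Lebesgue's density theorem. Mollify $\chi_hu$ and apply the definition of $\gamma_D$. ∎

**Lemma 2.** *Fix $K>0$ and select sites of $\mathbb Z^D$ independently with probability $q$. Let $\mathcal A_\alpha$ be the event that some $\psi\ne0$, supported on the unselected sites of $[0,K/\alpha]^D$, satisfies $\|L\psi\|\le\alpha^2\|\psi\|$. Then*

$$\limsup_{\alpha\to0}\alpha^D\log\Pr(\mathcal A_\alpha)\le-\nu\gamma_D^{D/2}.$$

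*Proof.* The set

$$\mathcal C=\{u\in H^2(\mathbb R^D):\ u=0\text{ off }[0,K]^D,\ \|u\|=1,\ \|\Delta u\|\le1\}$$

is compact in $L^2$. For a unit vector $\psi$ supported in $[0,K/\alpha]^D$ with $\|L\psi\|\le\alpha^2$, put $u_\psi(x)=\alpha^{-D/2}\psi(\lfloor x/\alpha\rfloor)$.

Since $\langle\psi,L\psi\rangle\le\alpha^2$, we have $\|u_\psi(\cdot+y)-u_\psi\|\le C(|y|+\alpha)$. By the Kolmogorov–Riesz criterion, every sequence of such functions with $\alpha\to0$ has a subsequence converging in $L^2$. Summation by parts against smooth test functions shows that the limit satisfies $\|\Delta u\|\le1$, so it belongs to $\mathcal C$. Thus any $L^2$ neighbourhood of $\mathcal C$ contains all the $u_\psi$ once $\alpha$ is small. In particular, if $\mathcal C$ is empty, so is $\mathcal A_\alpha$ for small $\alpha$.

Fix $\delta>0$. By Lemma 1, each $u\in\mathcal C$ has a level $t_u>0$ such that $F_u=\{|u|>t_u\}$ has volume at least $\gamma_D^{D/2}-\delta$. Cover $\mathcal C$ by finitely many open balls with centres $u\in\mathcal C$ and radii $\delta t_u$.

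Suppose $\psi$ vanishes on the selected set $S$ and $u_\psi$ lies in the ball centred at $u$. Then $|F_u\cap\{u_\psi=0\}|\le\delta^2$. With $a_y=\alpha^{-D}|F_u\cap\alpha(y+[0,1)^D)|\in[0,1]$, this implies

$$\sum_{y\in S}a_y\le\delta^2\alpha^{-D}.$$

For $z>0$, convexity gives $\log(1-q+qe^{-za_y})\le a_y\log(1-q+qe^{-z})$. By Chernoff's bound, the last event has probability at most

$$\exp\big[\alpha^{-D}\{z\delta^2+(\gamma_D^{D/2}-\delta)\log(1-q+qe^{-z})\}\big].$$

Sum over the finitely many centres. Then let $\alpha\to0$, $\delta\to0$ and $z\to\infty$, in this order. ∎

Let $\alpha_1^4\le\alpha_2^4\le\cdots$ be the eigenvalues of $(L^2)_{UU}$ on the torus, and put

$$\mathcal N(\alpha)=n^{-D}\,\mathbb E\big[1\{S\ne\emptyset\}\,\#\{j:\alpha_j\le\alpha\}\big].$$

**Lemma 3.** *(i) For each $\delta\in(0,1)$ there are $K_0,\alpha_0>0$, not depending on $n$, such that*

$$\mathcal N(\alpha)\le\exp\{-(1-\delta)\nu\gamma_D^{D/2}\alpha^{-D}\}\qquad\text{for }K_0/n\le\alpha\le\alpha_0.$$

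*(ii) For all $n$ and $\alpha>0$, $\mathcal N(\alpha)\le C\exp(-c\alpha^{-D})$.*

*Proof.* (i) Fix a large $K$, and put $K_0=2K$, $k=\lceil K/\alpha\rceil$ and $Q=\{0,\dots,k-1\}^D$. For small $\alpha\ge K_0/n$, the cube $Q$ and its neighbours embed in $V$. Sampling a fixed smooth bump gives a unit vector $\chi$ supported in $Q$ with $\|L\chi\|\le Ck^{-2}$. Its translates $\chi_x$ satisfy $\sum_x\chi_x^2=1$.

Let $\phi$ be a unit vector in the span $\mathcal V$ of the eigenvectors with $\alpha_j\le\alpha$. Using the unitary Fourier transform and the symbol $\hat L(\xi)=\sum_i|1-e^{\mathrm i\xi_i}|^2$,

$$\sum_x\|L(\chi_x\phi)\|^2=\sum_{\xi,\xi'}\hat L(\xi+\xi')^2|\hat\phi(\xi)|^2|\hat\chi(\xi')|^2.$$

The function $\hat L^{1/2}$ is subadditive. Minkowski's inequality in $L^4$ therefore gives

$$\Big(\sum_x\|L(\chi_x\phi)\|^2\Big)^{1/4}\le\|L\phi\|^{1/2}+\|L\chi\|^{1/2}\le(1+C/K)\alpha=:\tilde\alpha.\tag{S.8}$$

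Call $x+Q$ bad if some $\psi\ne0$ supported in $(x+Q)\cap U$ has $\|L\psi\|\le\tilde\alpha^2\|\psi\|$. If $\phi$ vanished on all bad cubes, the left side of (S.8) would exceed $\tilde\alpha$. Hence restriction to the bad cubes is injective on $\mathcal V$, and $\dim\mathcal V$ is at most $k^D$ times their number. Thus $\mathcal N(\alpha)\le k^D\Pr(Q\text{ is bad})$. Choose $K$ large and apply Lemma 2 at scale $\tilde\alpha$, with $K+C$ in place of $K$.

(ii) Since $D\le3$, we have $\sum_{\xi\ne0}\hat L(\xi)^{-2}\le Cn^4$. By Fourier inversion, any $\phi$ differs from its mean by at most $Cn^{2-D/2}\|L\phi\|$ at every point. If $\phi$ vanishes somewhere, it follows that $\|\phi\|\le Cn^2\|L\phi\|$. So $\mathcal N(\alpha)=0$ for $\alpha<c/n$.

Take $\delta=1/2$ in (i). For $c/n\le\alpha<K_0/n\le\alpha_0$, use $\mathcal N(\alpha)\le\mathcal N(K_0/n)$. In all remaining cases not covered by (i), $\alpha$ is bounded below by a constant, and $\mathcal N\le1$ suffices. ∎

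### S.3 Proof of Theorem 1

Put $h=p^{-1/(D+2)}$, so that $p^\theta=h^{-D}=ph^2$.

*Upper bound.* Order the $\mu_j$ increasingly. The min-max principle gives $\mu_j\ge\kappa^2\alpha_j^4$. Hence $r_j\le e^{-t(\alpha_j)}$, where $t(\alpha)=2\operatorname{arsinh}(\kappa\alpha^2/2)$. We have $t(\alpha)\sim\kappa\alpha^2$ as $\alpha\to0$. Moreover $\kappa\alpha_j^2<1$, and $t(\alpha)\ge\kappa\alpha^2/2$ in this range. Proposition 1 yields

$$\mathcal E_p\le C\int\alpha^{-2}e^{-(2p-2)t(\alpha)}\,d\mathcal N(\alpha).\tag{S.9}$$

For $x\le1$, Lemma 3(ii) and a dyadic decomposition give $\int_{(0,x]}\alpha^{-2}d\mathcal N\le C\exp(-cx^{-D})$. The part of (S.9) with $\alpha>x$ is at most $Cx^{-2}\exp\{-(p-1)\kappa x^2\}$. Taking $x=h$ proves, for all $n$, $\rho$ and $p\ge1$,

$$\mathcal E_p\le C\exp(-cp^\theta).\tag{S.10}$$

The same two estimates provide constants $0<x_0<x_1$ such that the ranges $\alpha\le x_0h$ and $\alpha>x_1h$ contribute $O(e^{-2c_*p^\theta})$. Partition $(x_0,x_1]$ into finitely many intervals $(x,x']$. Since $nh\to\infty$, Lemma 3(i) applies at each $x'h$ for large $p$. The range $xh<\alpha\le x'h$ thus contributes at most

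$$Ch^{-2}\exp\big[-p^\theta\{2\kappa x^2+(1-\delta)\nu\gamma_D^{D/2}x'^{-D}-o(1)\}\big].$$

Let $p\to\infty$, and then let $\delta$ and the mesh of the partition tend to zero. The substitution $v=\gamma_D^{D/2}x^{-D}$ shows that $\min_x\{2\kappa x^2+\nu\gamma_D^{D/2}x^{-D}\}=c_*$. This proves (i).

*Lower bound.* Fix $u\in C_c^\infty(\mathbb R^D)$ with $\|u\|=1$, and a finite union $\mathcal O$ of closed cubes containing its support. Constants in this part may depend on $u$ and $\mathcal O$. Let $\mathcal O_h=\{y\in\mathbb Z^D:hy\in\mathcal O\}$, and let its shell be the set of sites at distance one or two from it. Then $|\mathcal O_h|=(|\mathcal O|+o(1))h^{-D}$, and the shell has $O(h^{1-D})$ sites.

Place at least $c(nh)^D$ translates of $\mathcal O_h$ in $V$, disjoint together with their shells. Call a translate isolated if none of its sites is recorded and all sites of its shell are recorded. These events are independent, each with probability

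$$\varpi=\exp\{-(\nu|\mathcal O|+o(1))p^\theta\}.$$

Since $(I-A)^2$ has range two, an isolated translate is a diagonal block of (2.3). Choose the eigenbasis compatibly with these blocks. Let $(\mu,\phi)$ be the lowest eigenpair of one block, with associated $r$ and $b$. The trial vector $u(h\,\cdot)$ and the condition $1-\rho=o(h^2)$ give

$$-\log r\le\sqrt\mu\le(\kappa\|\Delta u\|+o(1))h^2.\tag{S.11}$$

It remains to show that $b$ is not too small. The vector

$$\{(I-A)^2-\mu A\}\phi=(I-rA)(I-A/r)\phi$$

vanishes on $U$ and equals $b$ on $S$. For $r,x\in(0,1)$, we have $|(1-rx)(1-x/r)|\ge(r-x)^2$. Thus $\|b\|\ge\|(rI-A)^2\phi\|$, and this norm can be computed on $\mathbb Z^D$.

The symbol of $A$ is $\hat A(\xi)=\rho\{1-2\kappa\sum_i(1-\cos\xi_i)\}$. Fixing all coordinates but one shows that $\{|r-\hat A|\le\delta\}$ has measure at most $C\sqrt\delta$. The Fourier transform of $\phi$ satisfies $|\hat\phi|^2\le|\mathcal O_h|\|\phi\|^2$. For $\delta=ch^{2D}$ with $c$ small, at least half of the mass of $|\hat\phi|^2$ therefore lies outside that set. As $\|\phi\|\ge1$,

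$$\|b\|^2\ge\delta^4/2\ge ch^{8D}.\tag{S.12}$$

Let $H$ be the number of isolated translates. By (2.4), (S.11) and (S.12),

$$\sum_{l>p}\|\Phi_l\|_F^2\ge H\exp\{-(2\kappa\|\Delta u\|+o(1))p^\theta\},\qquad\mathbb EH\ge c(nh)^D\varpi.\tag{S.13}$$

By dilation and the definition of $\gamma_D$, the infimum of $\nu|\mathcal O|+2\kappa\|\Delta u\|$ over our choices is $c_*$. Taking expectations in (S.13), and using (2.4) and (i), proves (ii).

Under the additional condition of (iii), $H$ is binomial with mean tending to infinity, so $H/\mathbb EH\to1$ in probability. Also $m/n^D\to q$ in probability. Thus (S.13) gives the lower bound on the error in probability. The upper bound follows from (i) and Markov's inequality. ∎

### S.4 Proof of Theorem 2

For $l\ge2$, translation invariance, (2.4) and (S.10) give

$$\mathbb E\Phi_{l,ss'}^2\le n^{-D}\mathbb E\|\Phi_l\|_F^2\le4\mathcal E_{l-1}\le Ce^{-cl^\theta}.$$

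It suffices to prove $\mathbb E\Phi_{l,ss'}^2\le Ce^{-cd_{ss'}}$ for all $l\ge1$, and then take the geometric mean of the two bounds.

*Step 1: a random distance.* Fix a large integer $k$ and suppose $n\ge k$. Partition $V$ into a grid of boxes with sides in $[k,2k)$. Call a box good if it contains a recorded site $x$ together with its $D$ forward neighbours, all recorded. Boxes are good independently, and each fails to be good with probability at most

$$q_k=(1-q^{D+1})^{\lfloor k/2\rfloor^D}.$$

Choose $k$ so that $4D\sqrt{q_k}\le1/2$. Let $\tau(x)$ be the smallest number of good boxes on a path of adjacent boxes from the box of $s$ to that of $x$, counting both ends.

There are at most $(2D)^j$ self-avoiding paths of $j$ boxes from a given box. For each, the probability that at least half of its boxes are not good is at most $2^jq_k^{j/2}$. A path reaching $s'$ has $j\ge d_{ss'}/(2kD)$. Summing over such $j$ gives

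$$\Pr\{\tau(s')<d_{ss'}/(4kD)\}\le Ce^{-cd_{ss'}}.\tag{S.14}$$

Let $\mathcal G$ be the set of sites within distance one of a good box. The values of $\tau$ at neighbouring sites differ by at most one, and they differ only if both sites belong to $\mathcal G$.

If $\phi$ vanishes on $S$, then $\phi$ and its forward differences $\nabla_i\phi$ vanish at one point of every good box. Summing twice along lattice paths bounds $\phi$ on $\mathcal G$ by its nearby second differences. Hence

$$\|1_{\mathcal G}\phi\|^2\le C\sum_{i,j}\|\nabla_i\nabla_j\phi\|^2=C\|L\phi\|^2.\tag{S.15}$$

If $n<k$, take $\tau=0$ and $\mathcal G=\emptyset$. Then (S.14) and (S.15) hold trivially.

*Step 2: a weighted estimate.* Direct expansion gives, for every square-summable $v$,

$$\|\mathcal Dv\|^2=\sum_l\|(I-A)v_l\|^2+\sum_l\|A^{1/2}(v_l-v_{l+1})\|^2+\langle v_1,A(I-A)v_1\rangle.$$

If $v$ vanishes on $S$, this identity and (S.15) imply

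$$\|1_{\mathcal G}v\|^2+\langle v_1,Lv_1\rangle\le C\|\mathcal Dv\|^2.\tag{S.16}$$

Let $s\in S$, and take $e=A_{Us}$ in (S.1). By (S.2), for $s'\in S$,

$$\Phi_{l,ss'}=A_{ss'}1\{l=1\}-(\mathcal Ky)_l(s').\tag{S.17}$$

Let $\Theta$ be multiplication by $e^{\sigma\tau}$, where $0<\sigma\le1$, and set $v=\Theta y$. Write $\Theta^{\mp1}\mathcal D\Theta^{\pm1}=\mathcal D+E_\pm$. The entries of $E_\pm$ are $O(\sigma)$ and connect only neighbouring sites of $\mathcal G$. By (S.16), we can fix $\sigma$ so small that $\|E_\pm v\|\le\|\mathcal Dv\|/5$. Testing (S.1) against $\Theta^2y$ gives

$$\langle v_1,\Theta e\rangle=\langle\mathcal Dv+E_+v,\ \mathcal Dv+E_-v\rangle\ge\tfrac12\|\mathcal Dv\|^2.$$

The vector $\Theta e$ is bounded and supported on the neighbours of $s$, and $v_1(s)=0$. So the left side is at most $C\langle v_1,Lv_1\rangle^{1/2}\le C\|\mathcal Dv\|$. It follows that $\|\mathcal Dv\|\le C$, and hence $\|\Theta\mathcal Dy\|=\|\mathcal Dv+E_-v\|\le C$.

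Since $\|\Theta\mathcal D^*\Theta^{-1}\|\le1+e^\sigma$, we obtain $\|\Theta\mathcal Ky\|\le C$. By (S.17),

$$\sum_{l,s'}e^{2\sigma\tau(s')}\Phi_{l,ss'}^2\le C.$$

Thus $\mathbb E\Phi_{l,ss'}^2\le C\,\mathbb Ee^{-2\sigma\tau(s')}$, and (S.14) completes the proof. ∎

### S.5 Proofs of Corollaries 1 and 2

For Corollary 1, fix $x\in(0,1)$ and apply Theorem 1(ii) at the orders $\lfloor(1\pm x)\{c_*^{-1}\log(1/\delta)\}^{1/\theta}\rfloor$. Eventually the larger order has $\mathcal E_p<\delta$ and the smaller has $\mathcal E_p>\delta$. Since $\mathcal E_p$ is nonincreasing in $p$, the result follows.

For Corollary 2, note that

$$\#\{(l,s'):g_{l,ss'}\le x\}\le Cx^{D+1/\theta},\qquad x\ge1.\tag{S.18}$$

By Theorem 2, the contributions of $(l,s')$ to the two expectations are at most $\min\{1,C\eta^{-2}e^{-c_0g_{l,ss'}}\}$ and $\min\{\eta,Ce^{-c_0g_{l,ss'}/2}\}$. Split each sum at $g_{l,ss'}=C\log(1/\eta)$ and use (S.18). ∎

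### S.6 Proof of Theorem 3

All expectations are conditional on $s\in S$, which changes the bound of Theorem 2 by a factor $1/q$. Let $\beta^*$ be the true row truncated at lag $p$. Put $\mathbf u=\bar{\mathbf y}-\mathbf X\beta^*$ and $\boldsymbol\varepsilon=\mathbf y-\bar{\mathbf y}$. Every coordinate of $X_t$ has variance at most $(1-\rho)^{-1}$. Theorem 2, (S.18) and Minkowski's inequality give, for $C_0$ large,

$$\mathbb E\,\Omega(\beta^*)\le C,\qquad\mathbb E\|\mathbf u\|^2\le Ce^{\ell-cp^\theta}\le C.\tag{S.19}$$

Let $\mathbf W$ be the diagonal matrix of squared penalty weights, and set

$$T^2=\boldsymbol\varepsilon'\mathbf X(\mathbf W+\mathbf X'\mathbf X)^{-1}\mathbf X'\boldsymbol\varepsilon.$$

We use the method of mixtures (Abbasi-Yadkori et al., 2011). Given $S$, the variable $\exp\{\Sigma_{ss}^{-1/2}z'\mathbf X'\boldsymbol\varepsilon-\|\mathbf Xz\|^2/2\}$ has mean one for each $z$. Integration over $z\sim N(0,\mathbf W^{-1})$ gives

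$$\mathbb E\Big[\exp\Big\{\frac{T^2}{2\Sigma_{ss}}-\frac12\log\det(I+\mathbf W^{-1}\mathbf X'\mathbf X)\Big\}\,\Big|\,S\Big]=1.$$

The inequalities of Jensen and Hadamard, the bound $\Sigma_{ss}\le2$ and (S.18) now yield

$$\mathbb ET^2\le2\sum_{l\ge1,\ s'\in V}\log\big(1+e^{\ell-2c_1g_{l,ss'}}\big)\le C\Lambda.\tag{S.20}$$

In particular, $\Pr(2T>\Lambda)\le C/\Lambda$.

Put $v=\hat\beta-\beta^*$ and $\mathcal R=\|\mathbf X\hat\beta-\bar{\mathbf y}\|$. By the definition of $\hat\beta$,

$$\mathcal R^2\le\|\mathbf u\|^2+2\boldsymbol\varepsilon'\mathbf Xv+\Lambda\{\Omega(\beta^*)-\Omega(\hat\beta)\}.$$

The Cauchy–Schwarz inequality gives $\boldsymbol\varepsilon'\mathbf Xv\le T\{\|\mathbf Xv\|+\Omega(v)\}$, and $\|\mathbf Xv\|\le\mathcal R+\|\mathbf u\|$. On the event $2T\le\Lambda$, we therefore have

$$\mathcal R^2\le\|\mathbf u\|^2+2T(\mathcal R+\|\mathbf u\|)+2\Lambda\Omega(\beta^*),$$

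and hence $\mathcal R^2\le4\|\mathbf u\|^2+6T^2+4\Lambda\Omega(\beta^*)$. By (S.19) and (S.20), the right side has mean at most $C\Lambda$. Markov's inequality completes the proof. ∎
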